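# Automatic Smoothness of Slope Distributions and the Limits of Kernelized Lipschitz Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernelized Lipschitz estimation fits a density to the pairwise slopes of a dataset and reads a Lipschitz constant off its right end. We ask how smooth this density is. Consider i.i.d. data with inputs in $\mathbb R^d$, outputs in $\mathbb R^k$, $d>k$, and a square-integrable, compactly supported input density. We prove that, away from zero, the slope distribution has a density with $(d-k)/2$ derivatives in the $L^1$ (Nikol'skii) sense. The nonlinearity may be merely measurable and the noise arbitrary, and a linear map shows that the order is optimal. Continuity is guaranteed exactly when $d\ge k+3$. In these dimensions, with noiseless data, a fixed threshold and a vanishing bandwidth, the estimator underestimates the constant of every nonconstant Lipschitz map with probability tending to one.

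**Index Terms**—Lipschitz constant estimation; kernel density estimation; safe learning; U-statistics; Fourier analysis.

## I. Introduction

A learning controller needs a stabilizing policy before it can collect data safely. Chakrabarty, Jha, Buzzard, Wang and Vamvoudakis [1] obtain one from archival data. They compute all pairwise slopes of the unmodeled nonlinearity, form a kernel density estimate (KDE), and take the last point at which the KDE reaches a threshold. This number enters a semidefinite program, whose stability certificate is valid if the number is at least the true Lipschitz constant. On their five benchmark functions, all of one variable, it always is.

The method treats the slope distribution as a density that a kernel can recover. In [1], existence of the density is inferred from almost-everywhere differentiability of the distribution function, which does not exclude a singular part. This suggests a question: *how irregular can the slope distribution of a nonlinearity be?*

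One might expect a rough nonlinearity to have a rough slope distribution. We show that the worst order of regularity already occurs for a linear map, and depends only on the input and output dimensions. This makes the density easy to estimate in higher dimensions. It also works against safety, because a continuous density that vanishes beyond the Lipschitz constant falls below any fixed threshold before reaching it.

Earlier work on Lipschitz estimation fits extreme-value models to slopes or gradients [2], [3], or bounds the worst-case sample complexity over a function class [4]. Our underestimation result concerns one estimator, but holds for each individual nonlinearity. Parametric rates for densities of pairwise statistics are known under regularity hypotheses on the density and its conditional versions [5]–[7]. For slopes, we prove the regularity that is needed. Sets of difference quotients of $C^1$ functions of one variable are studied in [8].

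Our starting point is the Fourier method for distance sets of Falconer [9] and Mattila and Sjölin [10], developed further in [11], [12]; see [13] for ratios of distances over finite fields. For bounded input densities, their energy argument applied to a cone would give continuity when $d\ge k+3$, with Hölder orders below $(d-k)/2-1$. We reach that order itself, prove a sharp $L^1$ estimate that also covers $d=k+1$ and $d=k+2$, and constrain the extremal maps. The last argument is in the spirit of the trace estimates of Agmon and Hörmander [14].

*Contributions:* For i.i.d. data with a square-integrable, compactly supported input density, we establish the following.

1. We find the optimal regularity of the slope distribution on $(0,\infty)$ for arbitrary outputs (Theorems 1 and 2). For $d\ge k+3$, a map attains the worst pointwise order only if it is affine on a positive-length subset of a line (Theorem 3).
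2. For uniform inputs on a ball, the minimax squared error for a value of the slope density is of order $1/N$ when $d\ge k+3$, and infinite otherwise (Theorem 4).
3. For noiseless Lipschitz data and $d\ge k+3$, we bound the probability that the estimator of [1] overestimates, and show that this dimension threshold is exact (Theorem 5 and Proposition 1).

*Structure:* Section II sets up the problem. Section III treats regularity, Section IV treats estimation and safety, and Section V gives two examples. Section VI concludes.

*Notation:* Our $d,k\ge1$ are the $n_q,n_\phi$ of [1], and
$$m=(d-k)/2.$$
The Euclidean norm is $|\cdot|$. We write $\langle\tau\rangle=1+|\tau|$, $w(x)=1/(1+x^2)$ and $\Delta_tf(s)=f(s+t)-f(s)$. The Fourier transform is $\widehat\nu(\zeta)=\int e^{-i\zeta\cdot z}\,d\nu(z)$, with $\zeta=(\xi,\tau)\in\mathbb R^d\times\mathbb R^k$. Unless stated otherwise, positive constants $C,c$ depend only on $d,k$ and the orders $j,r,\sigma$ below.

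## II. Problem Formulation

### A. Data and slopes

An observation is a pair $z=(q,y)\in\mathbb R^d\times\mathbb R^k$. The slope between two observations is
$$\ell(z,z')=\frac{|y-y'|}{|q-q'|}.$$

**Assumption 1.** The observations $z_1,\dots,z_N$, $N\ge2$, are independent with common law $\nu$. The input $q$ has a density $p\in L^2$ that vanishes outside a compact set $\mathbb X$ of diameter $D$.

This assumption places no condition on $y$. The inputs enter our bounds through the scale-free number
$$\Lambda=D^d\|p\|_2^2.$$
Since $\mathbb X$ has volume at most $D^d$, Cauchy–Schwarz gives $\Lambda\ge1$.

**Definition 1.** The *slope measure* of two finite positive measures $\nu_1,\nu_2$ is the image of $\nu_1\times\nu_2$ under $\ell$, restricted to $(0,\infty)$. Its density, if it exists, is denoted by $L$. By default $\nu_1=\nu_2=\nu$.

We exclude zero because a map that is constant on a set of positive probability produces an atom there.

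### B. The kernelized estimator

A *kernel* is a continuous, even probability density satisfying $\mathcal K(u)\le\kappa(1+|u|)^{-d}$, where $\kappa$ is fixed. The Epanechnikov and Gaussian kernels are examples. With $\mathcal K_h(u)=h^{-1}\mathcal K(u/h)$, the estimator of [1] is
$$L_{N,h}(s)=\binom N2^{-1}\sum_{i<j}\mathcal K_h\big(s-\ell(z_i,z_j)\big),\qquad
\hat{\mathfrak L}=\max\{s\ge0:L_{N,h}(s)\ge\beta\}. \tag{1}$$
Here $\beta>0$, and $\hat{\mathfrak L}=0$ if the set is empty.

*Remark 1.* The algorithm and experiments in [1] fix $\beta$, while the general description there lets it tend to zero. We treat both cases. We do not analyze the logarithmic preprocessing mentioned there as an implementation option.

## III. Automatic Smoothness of the Slope Density

### A. Two Fourier estimates

The first lemma explains why the outputs do not matter.

**Lemma 1.** If a finite positive measure $\nu$ has input density $p\in L^2$, then for every $\tau$,
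$$\int_{\mathbb R^d}|\widehat\nu(\xi,\tau)|^2\,d\xi\le(2\pi)^d\|p\|_2^2 .$$

*Proof.* The input marginal of the complex measure $e^{-i\tau\cdot y}\nu$ has a density of modulus at most $p$. Its Fourier transform is $\widehat\nu(\cdot,\tau)$. Apply Plancherel's theorem. ∎

Fix a nonnegative $\chi\in C_c^\infty((1/2,2))$ with $\sum_{l\in\mathbb Z}\chi(2^{-l}\varrho)=1$ for $\varrho>0$. For $u,v\ge0$, define
$$J_n(u)=\int_{S^{n-1}}e^{-iu\theta_1}\,d\theta,\qquad
\mathcal A(u,v)=\int_0^\infty\chi(\varrho)\varrho^{d+k-1}J_d(\varrho u)J_k(\varrho v)\,d\varrho ,$$
where $J_1(u)=2\cos u$.

**Lemma 2.** For every integer $j\ge0$,
$$|\partial_v^j\mathcal A(u,v)|\le C(1+v)^{1-m-k}\,w(u-v).$$

*Proof.* We use the classical representation [15, §1.2]
$$J_n(u)=\sum_\pm e^{\pm iu}\psi_{n,\pm}(u),\qquad
|\psi_{n,\pm}^{(l)}(u)|\le C_{n,l}(1+u)^{-(n-1)/2-l}\quad(u\ge0).$$
It expresses $\partial_v^j\mathcal A$ as a sum of four integrals with phases $\varrho(\pm u\pm v)$. Each amplitude is compactly supported in $(1/2,2)$. The amplitude and each of its $\varrho$-derivatives are $O\big((1+u)^{-(d-1)/2}(1+v)^{-(k-1)/2}\big)$.

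Since $|{\pm u}\pm v|\ge|u-v|$, repeated integration by parts gains any prescribed power of $(1+|u-v|)^{-1}$. Now use $1+v\le(1+u)(1+|u-v|)$ and $(d+k-2)/2=m+k-1$. ∎

### B. The regularity theorem

We allow two different measures, since later proofs need this.

**Theorem 1.** Let $d>k$. Let $\nu_1,\nu_2$ be finite positive measures on $\mathbb X\times\mathbb R^k$ with input densities $p_1,p_2\in L^2$, and put $\Lambda_{12}=D^d\|p_1\|_2\|p_2\|_2$. Their slope measure has a density $L$ with the following properties.

(i) For $0<\sigma\le m$, every integer $r>\sigma$, and $0<t\le a$,
$$\int_a^\infty|\Delta_t^rL(s)|\,ds\le C\Lambda_{12}(t/a)^\sigma. \tag{2}$$

(ii) If $d\ge k+3$, then $L\in C^j(0,\infty)$ for every integer $0\le j<m-1$. For $0<\sigma\le m-1$, every integer $r>\sigma$, and $0<t\le s$,
$$sL(s)\le C\Lambda_{12},\qquad s|\Delta_t^rL(s)|\le C\Lambda_{12}(t/s)^\sigma. \tag{3}$$

With $\sigma=m$, part (i) says that $L$ lies locally in the Nikol'skii space $B^m_{1,\infty}$.

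*Proof.* **Step 1: a formula at one input scale.** Weight each pair by $\chi(|q-q'|)$, and call the resulting slope measure $\lambda^\chi$. Let $I=[1/2,r+3]$, and let $g$ be smooth with support in the interior of $I$. The function
$$H(q,y)=\chi(|q|)\,g(|y|/|q|)$$
is smooth and compactly supported. Polar coordinates with $|q|=\varrho$ and $|y|=s\varrho$ give
$$\widehat H(\xi,\tau)=\int g(s)s^{k-1}\mathcal A(|\xi|,s|\tau|)\,ds.$$
Fourier inversion therefore yields
$$\int g\,d\lambda^\chi=\iint H(z-z')\,d\nu_1(z)\,d\nu_2(z')
=\int_{\mathbb R^k}\int_I g(s)L_\tau(s)\,ds\,d\tau, \tag{4}$$
where
$$L_\tau(s)=\frac{s^{k-1}}{(2\pi)^{d+k}}\int_{\mathbb R^d}
\mathcal A(|\xi|,s|\tau|)\,\overline{\widehat\nu_1(\xi,\tau)}\,\widehat\nu_2(\xi,\tau)\,d\xi .$$

By Lemma 2, for $s\in I$,
$$|L_\tau^{(j)}(s)|\le C\langle\tau\rangle^{j+1-m-k}
\int w(|\xi|-s|\tau|)\,|\widehat\nu_1\widehat\nu_2|\,d\xi. \tag{5}$$
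We have $w\le1$ and, uniformly in $u$,
$$\int_Iw(u-s|\tau|)\,ds\le\min\{|I|,\pi/|\tau|\}\le C\langle\tau\rangle^{-1}.$$
Put $\Pi=\|p_1\|_2\|p_2\|_2$. Lemma 1 and Cauchy–Schwarz give
$$\|L_\tau^{(j)}\|_{L^1(I)}\le C\Pi\langle\tau\rangle^{j-m-k},\qquad
\|L_\tau^{(j)}\|_{L^\infty(I)}\le C\Pi\langle\tau\rangle^{j+1-m-k}. \tag{6}$$

Since $m>0$, the first bound with $j=0$ is integrable over $\mathbb R^k$. By (4), $\lambda^\chi$ has density $L^\chi=\int L_\tau\,d\tau$ in the interior of $I$. For $0\le j<m-1$, the second bound shows that $L^\chi\in C^j(I)$, with norm at most $C\Pi$.

**Step 2: differences.** Let $t\le1$. In either the $L^1$ or the supremum norm,
$$\|\Delta_t^rf\|_{[1,2]}\le\min\{2^r\|f\|_I,\ t^r\|f^{(r)}\|_I\}.$$
For $r>\sigma>0$, splitting at $\langle\tau\rangle=1/t$ gives
$$\int_{\mathbb R^k}\min\{1,t\langle\tau\rangle\}^r\langle\tau\rangle^{-\sigma-k}\,d\tau\le Ct^\sigma .$$
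Together with (6), these imply $\|\Delta_t^rL^\chi\|_{[1,2]}\le C\Pi t^\sigma$. This holds in $L^1$ for $\sigma\le m$, and in the supremum norm for $\sigma\le m-1$.

**Step 3: rescaling.** Replacing $(q,y)$ by $(q,y)/R$ preserves slopes and multiplies $\Pi$ by $R^d$. The preceding bounds therefore hold for the weight $\chi(|q-q'|/R)$, with $R^d\Pi$ in place of $\Pi$. Only dyadic $R<2D$ contribute, and the set $\{q=q'\}$ has zero mass. Summing over these $R$ proves the estimates on $[1,2]$.

Finally, replacing $y$ by $y/a$ leaves $p_1,p_2$ unchanged and replaces $L(s)$ by $aL(as)$. This transfers the conclusions to each interval $[a,2a]$ and proves (ii). Summing over $[2^la,2^{l+1}a]$, $l\ge0$, proves (i). ∎

*Remark 2.* For $d>k$, the density $L$ exists for every absolutely continuous input law. To see this, split $\nu$ into countably many pieces with bounded, compactly supported input densities, and apply Theorem 1 to each pair of pieces.

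### C. Sharpness

**Theorem 2.** Let $q$ be uniform on the unit ball and $y=\phi(q)$.

(i) If $d\le k$, a linear isometry gives $\ell\equiv1$.

(ii) If $d>k$, projection onto the first $k$ coordinates gives
$$L(s)=c\,s^{k-1}(1-s^2)^{m-1}\mathbf 1_{(0,1)}(s). \tag{7}$$
Consequently, the largest exponents in (2) and (3) cannot be increased, and $L\notin C^j(0,\infty)$ for integers $j\ge m-1$.

(iii) If $d\le k+2$, some $C^\infty$, globally Lipschitz map satisfies
$$\epsilon^{-1}\Pr(|\ell-1|\le\epsilon)\to\infty\qquad(\epsilon\to0).$$

*Proof.* Part (i) is immediate. For (ii), the direction of $q-q'$ is uniform, so $\ell^2$ has the $\mathrm{Beta}(k/2,m)$ law. This gives (7). On $(1-t,1)$ we have $|\Delta_t^rL|=L$. Its integral there is of order $t^m$, and its value at $1-t/2$ is of order $t^{m-1}$.

Parts (i) and (ii) prove (iii) for $d\le k+1$. Let $d=k+2$. By rescaling $(q,y)$, we may work on the ball of radius 3. Consider the points
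$$q=(x,\varrho\cos\vartheta,\varrho\sin\vartheta,v),\qquad
x\in\mathbb R^{k-1},\quad 1<|\varrho|<2,\quad |x|,|\vartheta|,|v|<1 .$$
They form two separated regions, according to the sign of $\varrho$. On both, set $\phi(q)=(x,\varrho)$. This map is smooth near their closures, so it has a smooth, compactly supported extension.

Condition on the positive-probability event that $q,q'$ lie in these regions with $\varrho>0>\varrho'$. Then
$$|\phi(q)-\phi(q')|^2-|q-q'|^2=U^2-V^2,$$
where
$$U=2\sqrt{|\varrho\varrho'|}\,\sin\frac{\vartheta-\vartheta'}2,\qquad V=v-v'.$$
Since $|q-q'|\ge2\cos1>1$, we have $|\ell-1|\le|\ell^2-1|\le|U^2-V^2|$.

Given $\varrho,\varrho'$, the variables $\vartheta,\vartheta',v,v'$ are independent and uniform on $(-1,1)$. Hence $(U,V)$ has a density bounded below near the origin. The set $\{|U^2-V^2|\le\epsilon\}$ has area of order $\epsilon\log(1/\epsilon)$ there, which proves (iii). ∎

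**Corollary 1.** Let the inputs be uniform on a ball. The slope measure has, for every choice of outputs:

- a density if and only if $d\ge k+1$;
- a locally bounded density if and only if $d\ge k+3$;
- a $C^j$ density if and only if $d\ge k+2j+3$.

### D. Extremal maps have linear pieces

The worst pointwise order requires straight lines in the data, even when the map is only measurable.

**Theorem 3.** Suppose that Assumption 1 holds, $d\ge k+3$, and $\nu$ is concentrated on a Borel set that meets every line of $\mathbb R^{d+k}$ in a set of length zero. Then, for every integer $r>m-1$,
$$\Delta_t^rL(s)=o(t^{m-1})\qquad(t\to0),$$
uniformly on compact subsets of $(0,\infty)$.

Thus, if a Borel map attains the order $t^{m-1}$, it agrees with an affine map on a positive-length subset of some line. This remains true after any null set of inputs is deleted.

*Proof.* **Step 1: reduction.** Choose a compact subset $\Gamma$ of the given Borel set that carries almost all the mass. The input density $p'$ of $\nu|_{\Gamma^c}$ satisfies $p'\le p$ and has small integral, so $\|p'\|_2$ can be made arbitrarily small.

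By (3), pairs with a member outside $\Gamma$ contribute at most $CD^d\|p\|_2\|p'\|_2t^{m-1}$ on $[1,2]$. Scales $R<R_0$ contribute at most $CR_0^d\|p\|_2^2t^{m-1}$. The rescalings in Theorem 1 preserve the hypothesis on lines. It therefore suffices to treat $L^\chi$ on $[1,2]$, for a measure $\nu$ supported on $\Gamma$.

Put $\Phi_s(\zeta)=|\xi|-s|\tau|$ and
$$E_T=\sup_{s\in I}\int_{T\le|\tau|\le2T}w(\Phi_s(\zeta))\,|\widehat\nu(\zeta)|^2\,d\zeta .$$
Group the $L_\tau$ dyadically and use (5). With a constant depending on $p$,
$$\sup_{[1,2]}|\Delta_t^rL^\chi|\le C_pt^r+C\sum_{T=1,2,4,\dots}\min\{1,tT\}^r\,T^{1-m}\,\frac{E_T}{T^k}.$$
It remains to prove that $E_T=o(T^k)$.

**Step 2: a bound from line sections.** Let $\Gamma_\epsilon$ be the closed $\epsilon$-neighborhood of $\Gamma$, and let $\theta_\epsilon$ be the supremum of the lengths of its line sections. We claim that $\theta_\epsilon\to0$.

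Otherwise there are $\epsilon_i\to0$, points $x_i\in\Gamma_{\epsilon_i}$ and unit vectors $e_i$ such that the sets $\{u:x_i+ue_i\in\Gamma_{\epsilon_i}\}$ have length at least some $c_0>0$. Pass to a subsequence with $(x_i,e_i)\to(x,e)$. The sets are uniformly bounded, so their upper limit has length at least $c_0$. Every $u$ in that upper limit satisfies $x+ue\in\Gamma$, a contradiction.

Next, if $F$ is smooth and supported in $\Gamma_\epsilon$, $|e|\ge1$ and $u\in\mathbb R$, then
$$\int w(u+e\cdot\omega)|\widehat F(\omega)|^2\,d\omega\le\frac{\theta_\epsilon}2\|\widehat F\|_2^2 . \tag{8}$$
To prove this, take the first coordinate axis along $e$. Plancherel in the other coordinates and Cauchy–Schwarz along each line give
$$\int|\widehat F(\omega_1,\omega')|^2\,d\omega'\le\frac{\theta_\epsilon}{2\pi}\|\widehat F\|_2^2$$
for every $\omega_1$. Now use $\int w(u+|e|\omega_1)\,d\omega_1\le\pi$.

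**Step 3: linearization.** Fix $\epsilon$. Choose a smooth $\eta$ supported in the $\epsilon$-ball with $\|\widehat\eta\|_2=1$. Choose $b$ such that $\int_{|\omega|\le b}|\widehat\eta|^2\ge1/2$.

On the part of the domain of $E_T$ where $|\xi|<T/4$, we have $|\Phi_s|\ge T/4$. By Lemma 1, this part contributes $O(T^{k-2})$. Call the remaining region $\Omega_T$. Its contribution is at most
$$2\iint_{|\omega|\le b}\mathbf 1_{\Omega_T}(\zeta+\omega)\,w(\Phi_s(\zeta+\omega))\,
|\widehat\eta(\omega)\widehat\nu(\zeta+\omega)|^2\,d\omega\,d\zeta . \tag{9}$$
For large $T$, every contributing $\zeta$ has $|\xi|\ge T/8$ and $T/2\le|\tau|\le3T$. Hence, uniformly in $s\in I$,
$$|\Phi_s(\zeta+\omega)-\Phi_s(\zeta)-\nabla\Phi_s(\zeta)\cdot\omega|\le Cb^2/T\le1 .$$
Shifting the argument of $w$ by at most one changes $w$ by a factor of at most three. Also $|\nabla\Phi_s|\ge1$.

The function $\omega\mapsto\widehat\eta(\omega)\widehat\nu(\zeta+\omega)$ is the Fourier transform of $\eta*(e^{-i\zeta\cdot z}\nu)$, which is supported in $\Gamma_\epsilon$. Applying (8) and then Lemma 1 bounds (9) by
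$$3\theta_\epsilon\int_{|\tau|\le3T}\int|\widehat\eta(\omega)\widehat\nu(\zeta+\omega)|^2\,d\omega\,d\zeta
\le C\theta_\epsilon\|p\|_2^2T^k .$$
The constant does not depend on $\epsilon$. Divide by $T^k$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

## IV. Consequences for Kernelized Lipschitz Learning

We use standard facts about the average $U_N$ of a bounded symmetric function $f(z_i,z_j)$ over all pairs. With $F(z)=\mathbb Ef(z,z')$, Hoeffding's variance formula [16] gives
$$\operatorname{Var}U_N\le\min\Big\{\frac4N\mathbb EF^2+\frac4{N^2}\mathbb Ef^2,\ \frac2N\mathbb Ef^2\Big\}. \tag{10}$$
Moreover, the moment generating function of $U_N$ is at most that of an average of $\lfloor N/2\rfloor$ independent copies of $f(z,z')$ [17, §5].

### A. Estimating the density

**Theorem 4.** (i) Suppose that Assumption 1 holds, $M=D^d\|p\|_\infty<\infty$, and $d\ge k+3$. For a kernel supported in $[-1,1]$, any $s>0$ and $h=s/N$,
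$$s^2\,\mathbb E|L_{N,h}(s)-L(s)|^2\le C_\kappa M^2/N .$$

(ii) Let $\mathcal P$ consist of all laws whose inputs are uniform on the unit ball and whose slope measure has a continuous density. The minimax mean squared error for estimating $L(1)$ over $\mathcal P$ is of order $1/N$ if $d\ge k+3$. It is infinite for every $N$ if $d\le k+2$.

*Proof.* (i) Rescale the outputs so that $s=1$, and note that $1\le\Lambda\le M$. By (3) with $r=1$ and $\sigma=1/2$, the bias is at most $CMh^{1/2}$. For $f=\mathcal K_h(1-\ell)$, the first bound in (3) gives $\mathbb Ef^2\le C\kappa M/h$.

To bound $\mathbb EF^2$, apply Theorem 1 to $\nu_1=F\nu$ and $\nu_2=\nu$. Here $p_1=p\,\mathbb E[F\mid q]$, so $\|p_1\|_2^2\le\|p\|_\infty\mathbb EF^2$. Therefore
$$\mathbb EF^2=\iint\mathcal K_h(1-\ell)\,d\nu_1\,d\nu_2\le CD^d\|p_1\|_2\|p\|_2\le CM(\mathbb EF^2)^{1/2},$$
and $\mathbb EF^2\le CM^2$. By (10), the mean squared error is at most $C_\kappa M^2(h+N^{-1}+N^{-2}h^{-1})$. Set $h=1/N$.

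(ii) Let $d\ge k+3$. The upper bound follows from (i). For the lower bound, let $y$ be independent of $q$, equal to a fixed unit vector with probability $\theta$, and zero otherwise. Then $L(1)=c\,\theta(1-\theta)$ with $c>0$.

The choices $\theta=1/4$ and $\theta=1/4+1/(8\sqrt N)$ give sample laws with Kullback–Leibler divergence at most $1/12$. Their values of $L(1)$ differ by order $N^{-1/2}$. Le Cam's two-point bound [18, Ch. 2] gives the claim.

Now let $d\le k+2$. The law with $y\equiv0$ belongs to $\mathcal P$ and has $L\equiv0$. For a second law, take $\phi$ from Theorem 2(iii) and $\epsilon^d\le1/(2N)$. Set
$$y=\mathbf 1_{\{|q|<\epsilon\}}\big(\epsilon\phi(q/\epsilon)+\varsigma\gamma\big),$$
where $\gamma$ is an independent standard Gaussian vector.

Let $\varsigma>0$, and condition on two inputs, at least one of which lies in the small ball. The slope then has a continuous density bounded by $C_\varsigma s^{k-1}$. All other pairs have slope zero. By dominated convergence, this law belongs to $\mathcal P$.

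As $\varsigma\to0$, the maximum of $L$ on $[1/2,2]$ is unbounded. Otherwise the limiting slope law would have a bounded density near 1, contrary to Theorem 2(iii). Dividing $y$ by the location of that maximum makes $L(1)$ arbitrarily large.

The two sample laws are at total variation distance at most $N\epsilon^d\le1/2$. Hence every estimator has risk at least $L(1)^2/16$ under one of them. ∎

### B. Estimating the Lipschitz constant

**Assumption 2.** The data are noiseless, $y=\phi(q)$, and $\phi$ has Lipschitz constant $\mathfrak L^*\in(0,\infty)$.

**Corollary 2.** Under Assumptions 1 and 2, if $d\ge k+3$ and $0<\delta\le1/2$, then
$$\mathfrak L^*L\big((1-\delta)\mathfrak L^*\big)\le C\Lambda\delta^{m-1}.$$

*Proof.* The continuous function $L$ vanishes on $[\mathfrak L^*,\infty)$. For $s=(1-\delta)\mathfrak L^*$ and $t=\delta\mathfrak L^*$, we thus have $|\Delta_t^rL(s)|=L(s)$. Apply (3). ∎

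**Theorem 5.** Suppose that Assumptions 1 and 2 hold and $d\ge k+3$. The kernel and bandwidth may depend on the data, with $\kappa$ fixed.

(i) If the bandwidth is at most a deterministic $h_0$, then for all $N\ge2$ and $\beta>0$,
$$\Pr\big(\hat{\mathfrak L}\ge\mathfrak L^*\big)\le
\frac{C\kappa\Lambda}{\beta\mathfrak L^*}\Big(\frac{h_0}{\mathfrak L^*}\Big)^{m-1}. \tag{11}$$

(ii) Fix $\beta>0$, and suppose that $h_N\to0$ and $Nh_N/\log N\to\infty$ almost surely. Then almost surely, for all large $N$,
$$\hat{\mathfrak L}\le(1-\delta_\beta)\mathfrak L^*,\qquad
\delta_\beta=\min\Big\{\frac14,\ c\Big(\frac{\beta\mathfrak L^*}{\kappa\Lambda}\Big)^{1/(m-1)}\Big\}. \tag{12}$$

*Proof.* Dividing the outputs by $\mathfrak L^*$ replaces $(h,\beta)$ by $(h/\mathfrak L^*,\beta\mathfrak L^*)$. We may therefore assume $\mathfrak L^*=1$.

(i) Put $\delta=1-\ell$. Corollary 2 and $\Lambda\ge1$ give
$$\Pr(\delta\le x)\le C\Lambda x^m\qquad(x>0). \tag{13}$$
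For every kernel, every $s\ge1$ and every $h\le h_0$,
$$\mathcal K_h(s-\ell)\le\frac{\kappa h^{d-1}}{(h+\delta)^d}\le\frac\kappa\delta\min\{1,h_0/\delta\}^{d-1}.$$
Split according to $2^{l-1}h_0<\delta\le2^lh_0$. By (13), the right side has expectation at most
$$C\kappa\Lambda\sum_{l\in\mathbb Z}(2^lh_0)^{m-1}\min\{1,2^{-l}\}^{d-1}\le C\kappa\Lambda h_0^{m-1},$$
because $0<m-1<d-1$. If $\hat{\mathfrak L}\ge1$, the average of this majorant over all pairs is at least $\beta$. Markov's inequality proves (11).

(ii) By Corollary 2, we can choose $c$ so that $L\le b:=\beta/(12\kappa)$ on $[1-2\delta_\beta,\infty)$. Starting at its left end, cover $[1-2\delta_\beta,1]$ by consecutive intervals of length $v_N=30\log N/(bN)$.

By Chernoff's bound, a given interval contains more than a fraction $2bv_N$ of the slopes with probability at most
$$\exp\big(-\lfloor N/2\rfloor bv_N/3\big)\le N^{-3}.$$
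There are $O(N)$ intervals. By Borel–Cantelli, almost surely none exceeds this fraction for large $N$. Also $h=h_N\ge v_N$ eventually.

The envelope $u\mapsto\kappa h^{-1}(1+|s-u|/h)^{-d}$ has integral at most $\kappa$ and total variation $2\kappa/h$. Its upper Riemann sum on our intervals is therefore at most $3\kappa$. So the slopes in these intervals contribute at most $6b\kappa=\beta/2$ to $L_{N,h}(s)$.

For $s\ge1-\delta_\beta$, all other slopes contribute at most $\kappa h^{d-1}/\delta_\beta^d$, which tends to zero. Thus eventually $L_{N,h}<\beta$ throughout $[1-\delta_\beta,\infty)$. ∎

*Remark 3.* Part (i) uses independence only through (13). It also holds for dependent data if each pair of inputs has a joint density supported in $\mathbb X^2$ and bounded by $M^2D^{-2d}$. Comparison with the uniform law on $\mathbb X$ gives (13), and hence (11), with $M^2$ in place of $\Lambda$.

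For deterministic tuning, (11) shows that asymptotic safety for even one nonlinearity requires $\beta_N=O(h_N^{m-1})$. Both this order and the dimension restriction are sharp.

**Proposition 1.** Let $d>k$, take the projection of Theorem 2(ii), and fix a kernel. There is $c_{\mathcal K}>0$ such that $\Pr(\hat{\mathfrak L}\ge\mathfrak L^*)\to1$ for all deterministic sequences satisfying
$$h_N\to0,\qquad Nh_N^m\to\infty,\qquad 0<\beta_N\le c_{\mathcal K}h_N^{m-1}.$$
In particular, a sufficiently small fixed threshold is asymptotically safe for this map when $d\in\{k+1,k+2\}$.

*Proof.* Here $\mathfrak L^*=1$. By (7), for small $h$,
$$\mu_h:=\mathbb EL_{N,h}(1)\ge c\,h^{m-1}\int_0^{1/(2h)}\mathcal K(u)u^{m-1}\,du\ge2c_{\mathcal K}h^{m-1}.$$
By (10), the variance is at most $2\kappa\mu_h/(Nh)$. Chebyshev's inequality gives $\Pr(L_{N,h}(1)<\mu_h/2)=O(1/(Nh^m))$. ∎

## V. Examples

### A. A false stability certificate with four states

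For the plant $x_{t+1}=Ax_t+Bu_t+G\phi(x_t)$, the design condition of [1] certifies the policy $u=K_0x$ when
$$\begin{bmatrix}
A_K^\top PA_K-\alpha^2P+\mu\hat{\mathfrak L}^2I&A_K^\top PG\\
G^\top PA_K&G^\top PG-\mu I
\end{bmatrix}\preceq0,\qquad A_K=A+BK_0, \tag{14}$$
for some $P\succ0$, $\mu>0$ and $\alpha\in(0,1)$.

Take $d=4$, $k=1$, and independent archival states uniform on the unit ball. Fix any $\beta>0$, and use bandwidths as in Theorem 5(ii). Let $\delta$ be the value of $\delta_\beta$ in (12) at $\mathfrak L^*=1$. Choose $1<a<1/(1-\delta)$ and a unit vector $v$ with no zero entry and $av_1>1$. Set
$$A=0,\qquad G=(1,0,0,0)^\top,\qquad\phi(x)=a\sin(v^\top x).$$
This nonlinearity is smooth and depends on all four coordinates. Its gradient attains the Lipschitz constant $a$ at the origin.

The margin $\delta_\beta$ is nondecreasing in $\mathfrak L^*$. Theorem 5 therefore gives $\hat{\mathfrak L}\le\alpha:=(1-\delta)a<1$ for all large $N$, almost surely. The choice $P=I$, $K_0=0$, $\mu=1$ then satisfies (14).

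Under this certified policy, however, $\psi_t=v^\top x_t$ obeys
$$\psi_{t+1}=av_1\sin\psi_t,$$
so the origin is unstable. If $v^\top B=0$, the same recursion holds under every policy. In that case (14) is feasible for a plant that cannot be stabilized.

### B. Inputs close to a subspace

The factor $\Lambda$ in (2) cannot be replaced by a smaller power. Let $q$ be uniform on $[0,1]^k\times[0,\epsilon]^{d-k}$ with $\epsilon$ small, and project onto the first $k$ coordinates. Then $\Lambda$ is of order $\epsilon^{-2m}$.

With probability $1/4$, the first coordinates of $q$ and $q'$ differ by at least $1/2$. On that event, $1-\ell<t:=4d\epsilon^2$. Hence the left side of (2), with $a=1/2$, is at least $1/4$, while $\Lambda t^m$ is of order one.

## VI. Conclusions

Under Assumption 1 and for $d>k$, the slope distribution has $(d-k)/2$ derivatives in the $L^1$ sense away from zero, whatever the outputs, and a linear projection has no more. For scalar nonlinearities, continuity is guaranteed from four inputs on. In those dimensions, fixed-threshold kernelized Lipschitz estimation with vanishing bandwidth asymptotically underestimates the constant of every nonconstant Lipschitz map observed without noise. One-variable benchmarks cannot test this regime.

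Our constants are not evaluated, so the results do not locate the sample size at which underestimation begins in a particular experiment. It remains open to determine their dependence on dimension, and the optimal regularity for singular input laws, such as data confined to an attractor.

## References

[1] A. Chakrabarty, D. K. Jha, G. T. Buzzard, Y. Wang, and K. G. Vamvoudakis, "Safe approximate dynamic programming via kernelized Lipschitz estimation," arXiv:1907.02151, 2019.

[2] G. R. Wood and B. P. Zhang, "Estimation of the Lipschitz constant of a function," *J. Global Optim.*, vol. 8, 1996.

[3] T.-W. Weng et al., "Evaluating the robustness of neural networks: An extreme value theory approach," *ICLR*, 2018.

[4] J. W. Huang, S. Roberts, and J.-P. Calliess, "On the sample complexity of Lipschitz constant estimation," *Trans. Mach. Learn. Res.*, 2023.

[5] E. W. Frees, "Estimating densities of functions of observations," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

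[6] E. Giné and D. M. Mason, "On local U-statistic processes and the estimation of densities of functions of several sample variables," *Ann. Statist.*, vol. 35, 2007.

[7] M. D. Cattaneo, Y. Feng, and W. G. Underwood, "Uniform inference for kernel density estimators with dyadic data," arXiv:2201.05967, 2022.

[8] Y. Andreev and T. J. Richards, "Luzin-type properties and the difference quotient of a real function," arXiv:1805.06919, 2018.

[9] K. J. Falconer, "On the Hausdorff dimensions of distance sets," *Mathematika*, vol. 32, 1985.

[10] P. Mattila and P. Sjölin, "Regularity of distance measures and sets," *Math. Nachr.*, vol. 204, 1999.

[11] A. Iosevich, M. Mourgoglou, and K. Taylor, "On the Mattila–Sjölin theorem for distance sets," arXiv:1110.6805, 2011.

[12] A. Greenleaf, A. Iosevich, and K. Taylor, "Configuration sets with nonempty interior," arXiv:1907.12513, 2019.

[13] A. Iosevich, D. Koh, and H. Parshall, "On the quotient set of the distance set," arXiv:1802.08297, 2018.

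[14] S. Agmon and L. Hörmander, "Asymptotic properties of solutions of differential equations with simple characteristics," *J. Analyse Math.*, vol. 30, 1976.

[15] C. D. Sogge, *Fourier Integrals in Classical Analysis*. Cambridge Univ. Press, 1993.

[16] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
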